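# Joint ordering properties of the highest and lowest order statistics with exponentiated Gumbel type-II components of unequal inner shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\ge2$ independent exponentiated Gumbel type-II lifetimes with a common scale and a fixed common outer shape. We determine all continuous statistics that increase in the usual stochastic order, for every scale and every unit of time, when the vector of inner shapes increases in majorization. Such a statistic can depend only on the lowest and highest order statistics. A function of these two qualifies if and only if it increases with the interval they span and satisfies one explicit inequality. The highest order statistic qualifies, contrary to an earlier claim. So does the ratio of the highest to the lowest, while their difference does not. The same statistics are ordered under chain majorization of the log-scales and inner shapes. The sufficiency part holds in every location-scale model generated by a Schur-concave joint density. In particular, majorization of reciprocal scale parameters orders the ranges of independent samples in every scale family with a log-concave density.

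## 1. Introduction

A series system stops at the first failure among its components, and a parallel system at the last. If the component lifetimes are $X_1,\dots,X_n$, these times are the lowest and highest order statistics $X_{1:n}$ and $X_{n:n}$. They are usually compared one at a time. However, the spread of the failures is described by functions of both, such as the range $X_{n:n}-X_{1:n}$ and the extremal quotient $X_{n:n}/X_{1:n}$ of Gumbel and Keeney [5].

We study such functions for the exponentiated Gumbel type-II distribution of Okorie et al. [9]. We write $X\sim EG_2(\theta,\phi,\alpha)$ if
$$P(X>x)=\big(1-e^{-\theta x^{-\phi}}\big)^{\alpha},\qquad x>0,\quad \theta,\phi,\alpha>0. \tag{1.1}$$
As in Biswas [2], $\theta$ is called the scale, $\phi$ the inner shape and $\alpha$ the outer shape.

Biswas proved that greater heterogeneity of the inner shapes, in the sense of majorization, makes $X_{1:n}$ stochastically smaller [2, Theorem 3.7]. He also stated that no such comparison holds for $X_{n:n}$ [2, Proposition 1]. This suggests a question: *exactly which statistics of the sample are ordered by heterogeneity of the inner shapes?*

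Comparisons of a single extreme reduce to a product formula; see [4] for Weibull components and [12] for general parametric families. Separate comparisons of the two extremes do not by themselves order a function of both, and work on ranges has concentrated on exponential and proportional hazards samples. Kochar and Rojo [6] compared a heterogeneous exponential sample with a homogeneous one. Zhao and Li [14] found the exact condition for that comparison, and Xu and Balakrishnan [13] proved the star order. Two heterogeneous samples were treated by Ding, Da and Zhao [3] and, for multiple-outlier models, in [1].

For general Schur-concave densities, Marshall and Olkin [7] treated heterogeneous locations. Applied to logarithms, their theorem also covers majorization of the log-scales of positive variables. Tong [10, 11] treated probabilities of rectangles, which correspond to the event that the whole sample lies in a fixed interval. We know of no earlier characterization of the ordered statistics, and of no comparison of ranges under majorization of reciprocal scales for a general log-concave family.

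Let $X_i\sim EG_2(\theta,\phi_i,\alpha)$ and $X_i^*\sim EG_2(\theta,\phi_i^*,\alpha)$, $i=1,\dots,n$, be two samples of independent variables with $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$. First, we prove that
$$\frac{X_{n:n}^{\beta}}{X_{1:n}^{\gamma}}\ \ge_{st}\ \frac{(X^*_{n:n})^{\beta}}{(X^*_{1:n})^{\gamma}}\qquad\text{for all }\beta,\gamma\ge0. \tag{1.2}$$
The case $\gamma=0$ shows that Proposition 1 of [2] is incorrect.

Second, for each fixed $n\ge 2$ and $\alpha>0$, we characterize the continuous statistics that are ordered in this way for every $\theta$ and every unit of time (Theorem 3.2). The answer does not depend on $\alpha$. The only scale-invariant examples are the nondecreasing functions of the extremal quotient, and the range is not an example.

Finally, we let the scales and inner shapes vary together under chain majorization, keeping the outer shape common. We also extend the positive results to other families.

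Section 2 contains definitions and lemmas. Subsection 3.1 treats vector majorization and Subsection 3.2 chain majorization. Section 4 concludes.

## 2. Preliminaries

Throughout, $n\ge2$, $x^+=\max(x,0)$, and $\bar w=1-w$ for $w\in[0,1]$.

**Definition 1.**

1. $U\ge_{st}V$ if $P(U>r)\ge P(V>r)$ for all real $r$.
2. $\mathbf x\succeq^m\mathbf y$ if the two vectors have the same sum and, for each $k$, the sum of the $k$ largest entries of $\mathbf x$ is at least that of $\mathbf y$.
3. A function $f$ is *Schur-concave* if $\mathbf x\succeq^m\mathbf y$ implies $f(\mathbf x)\le f(\mathbf y)$.
4. A *$T$-transform* is a matrix $wI+\bar w\Pi$, where $\Pi$ interchanges two coordinates. A matrix $A$ *chain majorizes* $B$, written $A\gg B$, if $B=AT_1\cdots T_k$ for some $T$-transforms $T_1,\dots,T_k$.

We use three standard facts from [8].

- For row vectors, $\mathbf x\succeq^m\mathbf y$ if and only if $\mathbf x\gg\mathbf y$.
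- For vectors with equal sums, $\mathbf x\succeq^m\mathbf y$ if and only if $\sum(x_i-\lambda)^+\ge\sum(y_i-\lambda)^+$ for all real $\lambda$.
- If $g$ is log-concave, then $\prod g(v_i)$ is Schur-concave.

**Lemma 2.1.** *If $X\sim EG_2(\theta,\phi,\alpha)$, then $\log X=(W+\log\theta)/\phi$, where the law of $W$ depends only on $\alpha$ and has a log-concave density. As $v\to\infty$,*
$$P(W>v)\sim e^{-\alpha v},\qquad P(W\le -v)\sim\alpha\exp(-e^{v}). \tag{2.1}$$

*Proof.* By (1.1), $P(W>v)=(1-\exp(-e^{-v}))^\alpha$, which gives (2.1). With $x=e^{-v}$, the density $g$ of $W$ satisfies
$$(\log g)'(v)=-1+\frac{x}{1-e^{-x}}-\alpha\,\frac{x}{e^{x}-1}.$$
The first fraction increases in $x$ and the second decreases. Hence $(\log g)'$ decreases in $v$. ∎

We now introduce the functions that will appear in the characterization. A function $h(a,b)$ defined for $a\le b$ is also regarded as a function of the interval $[a,b]$.

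**Definition 2.** A continuous real function $h$ on $\{(a,b)\in\mathbb R^2:a\le b\}$ is *admissible* if it has the following two properties.

**(A1)** $h(a',b')\le h(a,b)$ whenever $[a',b']\subseteq[a,b]$.

**(A2)** Whenever $a_1<a_2<b_1<b_2$ and $w\in[0,1]$,
$$h(a_w,b_w)\le\max\{h(a_1,b_1),\,h(a_2,b_2)\},$$
where $p=b_2-a_1$, $q=b_1-a_2$ and
$$a_w=\frac{wq\,a_1+\bar wp\,a_2}{wq+\bar wp},\qquad b_w=\frac{wp\,b_1+\bar wq\,b_2}{wp+\bar wq}. \tag{2.2}$$

**Lemma 2.2.** *If $h$ is continuous, satisfies (A1) and has convex sublevel sets, then $h$ is admissible.*

*Proof.* In (A2) we have $p>q>0$. Hence $a_w\ge wa_1+\bar wa_2$ and $b_w\le wb_1+\bar wb_2$. Apply (A1) and then the convexity of the sublevel sets. ∎

The curves (2.2) become straight lines in suitable coordinates. For $s\in\mathbb R$, $0<t<1$ and $u\ge0$, put
$$J(s,t,u)=\Big[s-\frac{u}{1-t},\ s+\frac ut\Big].$$

**Lemma 2.3.** *Let*
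$$J_1=J(s,t,u_1),\qquad J_2=J(s,1-t,u_2),\qquad J^*=J\big(s,\ wt+\bar w(1-t),\ wu_1+\bar wu_2\big).$$
*Each endpoint of $J^*$ lies between the corresponding endpoints of $J_1$ and $J_2$. Moreover, under (A1), condition (A2) is equivalent to*
$$h(J^*)\le\max\{h(J_1),h(J_2)\}\quad\text{for all } s,t,u_1,u_2,w. \tag{2.3}$$

*Proof.* If $u_1=u_2=0$, all three intervals equal $\{s\}$. Otherwise write $J_i=[a_i,b_i]$. Then
$$p=b_2-a_1=\frac{u_1+u_2}{1-t},\qquad q=b_1-a_2=\frac{u_1+u_2}{t}$$
are positive and in the ratio $t:(1-t)$. Substitution in (2.2) gives $J^*=[a_w,b_w]$, which proves the first assertion.

If one of $J_1,J_2$ contains the other, (2.3) now follows from (A1). If not, then $a_1<a_2<b_1<b_2$, possibly after exchanging the indices. Exchanging the indices together with $w$ and $\bar w$ leaves (2.2) unchanged. So (A2) implies (2.3).

Conversely, let $a_1<a_2<b_1<b_2$ and $t=p/(p+q)$. Since $pb_1+qa_1=b_1b_2-a_1a_2=qb_2+pa_2$, we may put
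$$s=tb_1+(1-t)a_1=(1-t)b_2+ta_2.$$
With $u_i=t(1-t)(b_i-a_i)$ we get $J_i=[a_i,b_i]$. So (2.3) implies (A2). ∎

**Example 1.** The converse of Lemma 2.2 fails. The function $h(a,b)=(-ab)^+$ satisfies (A1). For $r\ge0$, the inequality $h(J(s,t,u))\le r$ reads
$$(u+st)(u+st-s)\le rt(1-t).$$
This defines a convex set of pairs $(t,u)$, so (2.3) holds and $h$ is admissible. But $h(-2,0)=h(0,2)=0<h(-1,1)$.

## 3. Main results and discussion

### 3.1. Results based on vector majorization

In this subsection, $\mathbf X$ and $\mathbf X^*$ denote samples of independent variables with
$$X_i\sim EG_2(\theta,\phi_i,\alpha),\qquad X_i^*\sim EG_2(\theta,\phi_i^*,\alpha),\qquad i=1,\dots,n.$$

**Definition 3.** Fix $n$ and $\alpha$. A continuous function $S:(0,\infty)^n\to\mathbb R$ is *shape-monotone* if
$$S(c\mathbf X)\ge_{st}S(c\mathbf X^*)\qquad\text{for all } c>0,\ \theta>0\text{ and }\boldsymbol\phi\succeq^m\boldsymbol\phi^*.$$

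The factor $c$ is a change of the unit of time. It can be omitted if $S$ is homogeneous of some degree, as system lifetimes, ranges, ratios and means are. Statistics that decrease with heterogeneity are covered by considering $-S$.

All our positive results come from the following comparison for a single $T$-transform. We state it in the generality needed in Subsection 3.2. Conditioning on the sum of two coordinates is a classical device [7, 10]; the additional step here is the inclusion (3.3).

**Proposition 1.** *Let $(W_1,\dots,W_n)$ have a Schur-concave density $f$ on $\mathbb R^n$, and let $h$ be admissible. For a matrix*
$$A=\begin{bmatrix}\mu_1&\cdots&\mu_n\\ \phi_1&\cdots&\phi_n\end{bmatrix},\qquad \mu_i\in\mathbb R,\quad\phi_i>0,$$
*put*
$$H(A)=h\Big(\min_i\frac{W_i+\mu_i}{\phi_i},\ \max_i\frac{W_i+\mu_i}{\phi_i}\Big). \tag{3.1}$$
*Then $H(A)\ge_{st}H(AT)$ for every $T$-transform $T$.*

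*Proof.* We may assume that $T=wI+\bar w\Pi$ acts on the first two columns. Stars will refer to $A^*=AT$. Fix $r\in\mathbb R$.

*Step 1: reduction to a line.* Write a value of $(W_1,\dots,W_n)$ as $(\sigma+\xi,\sigma-\xi,v_3,\dots,v_n)$, and fix $\sigma,v_3,\dots,v_n$. By Schur-concavity,
$$k(\xi)=f(\sigma+\xi,\sigma-\xi,v_3,\dots,v_n)$$
is even and nonincreasing in $|\xi|$. Let $D$ and $D^*$ be the sets of $\xi$ for which $H(A)\le r$ and $H(A^*)\le r$, respectively. By Fubini's theorem, it suffices to prove
$$\int_Dk(\xi)\,d\xi\le\int_{D^*}k(\xi)\,d\xi. \tag{3.2}$$

The numbers
$$\Phi=\phi_1+\phi_2,\qquad s=\frac{2\sigma+\mu_1+\mu_2}{\Phi},\qquad y_j=\frac{v_j+\mu_j}{\phi_j}\quad(j\ge3)$$
are the same for $A$ and $A^*$. Put
$$t=\frac{\phi_1}{\Phi},\qquad m=\frac{(\phi_1-\phi_2)s-(\mu_1-\mu_2)}2.$$
Their starred versions are $t^*=wt+\bar w(1-t)$ and $m^*=(w-\bar w)m$. The substitution $\xi=\Phi u+m$ gives
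$$\frac{\sigma+\xi+\mu_1}{\phi_1}=s+\frac ut,\qquad \frac{\sigma-\xi+\mu_2}{\phi_2}=s-\frac u{1-t}.$$

For $0<\tau<1$, let $U(\tau)$ be the set of $u\in\mathbb R$ such that $h$ takes a value at most $r$ at the interval spanned by
$$s+\frac u\tau,\quad s-\frac u{1-\tau},\quad y_3,\dots,y_n.$$
Then
$$D=\Phi U(t)+m,\qquad D^*=\Phi U(t^*)+m^*,\qquad U(1-\tau)=-U(\tau).$$
The spanned interval shrinks as $u$ moves towards $0$. By (A1), each $U(\tau)$ is therefore empty or an interval containing $0$. We may assume that $U(t)$ is not empty.

*Step 2: an inclusion.* We claim that
$$w\,U(t)+\bar w\,U(1-t)\subseteq U(t^*). \tag{3.3}$$
Take $u_1\in U(t)$ and $u_2\in U(1-t)$, and suppose first that both are nonnegative. Let $J_1,J_2$ and $J^*=[a^*,b^*]$ be as in Lemma 2.3. Let $J_0=[a_0,b_0]$ be the interval spanned by $s,y_3,\dots,y_n$. All four intervals contain $s$. We know that $h(J_i\cup J_0)\le r$ for $i=1,2$, and we need $h(J^*\cup J_0)\le r$.

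The interval $J^*\cup J_0$ is one of
$$[a^*,b^*],\qquad[a_0,b^*],\qquad[a^*,b_0],\qquad[a_0,b_0].$$
In the first case, the bound follows from (2.3) and (A1). In each of the other cases, the first assertion of Lemma 2.3 shows that the interval lies in $J_1\cup J_0$ or in $J_2\cup J_0$, so (A1) suffices.

If $u_1,u_2\le0$, apply the case just proved to $-u_1,-u_2$, with $1-t$ in place of $t$. In general, $wu_1+\bar wu_2$ lies between
$$w\min(u_1,0)+\bar w\min(u_2,0)\quad\text{and}\quad wu_1^++\bar wu_2^+.$$
Both numbers belong to the interval $U(t^*)$. This proves (3.3).

*Step 3: comparison of the integrals.* From (3.3) and $m^*=(w-\bar w)m$, we obtain
$$wD+\bar w(-D)\subseteq D^*.$$
So if $D$ contains a compact interval with centre $x$, then $D^*$ contains the interval of the same length with centre $(w-\bar w)x$. This centre is no farther from $0$, so the second interval carries at least as large an integral of $k$. Exhausting the interval $D$ by compact intervals gives (3.2). ∎

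We can now compare functions of the series and parallel lifetimes taken together.

**Theorem 3.1.** *If $h$ is admissible, then $S(\mathbf x)=h(\log x_{1:n},\log x_{n:n})$ is shape-monotone for every $n\ge2$ and $\alpha>0$.*

*Proof.* By Lemma 2.1,
$$\log(cX_i)=\frac{W_i+\mu_i}{\phi_i},\qquad \mu_i=\log\theta+\phi_i\log c,$$
where $(W_1,\dots,W_n)$ has a Schur-concave density. Write $\boldsymbol\phi^*=\boldsymbol\phi T_1\cdots T_k$. Since $T$-transforms fix constant rows, the same product carries $\boldsymbol\mu$ to $\boldsymbol\mu^*$. Apply Proposition 1 to each factor. ∎

**Corollary 1.** *If $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$, then (1.2) holds for all $\theta,\alpha>0$. In particular,*
$$X_{1:n}\le_{st}X^*_{1:n},\qquad X_{n:n}\ge_{st}X^*_{n:n},\qquad \frac{X_{n:n}}{X_{1:n}}\ge_{st}\frac{X^*_{n:n}}{X^*_{1:n}}.$$

*Proof.* For $\beta,\gamma\ge0$, the function $h(a,b)=\beta b-\gamma a$ is admissible by Lemma 2.2. ∎

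**Remark 1.** The first of these comparisons is Theorem 3.7 of [2]. The second, which also follows directly from log-concavity of the distribution function of $W$, contradicts Proposition 1 of [2]. The argument given there examines the sign of a single partial derivative, whereas Schur-convexity depends on differences of partial derivatives. The accompanying example uses $(0.1,1.14,0.3)$ and $(0.6,0.9,0.04)$, neither of which majorizes the other.

We turn to the converse. The right tail of $W$ is exponential and its left tail is much lighter. This allows a deterministic inequality to be extracted from a stochastic one.

**Lemma 3.1.** *Let $S$ be shape-monotone, and put $L(\mathbf y)=S(e^{y_1},\dots,e^{y_n})$. For all $z,\mu\in\mathbb R$, $\kappa\ge0$ and positive vectors $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$,*
$$L\Big(z+\frac{\mu+\kappa}{\phi_1^*},\,z+\frac{\mu}{\phi_2^*},\dots,z+\frac{\mu}{\phi_n^*}\Big)\le\max_{\mathbf v\in[0,\kappa]^n}L\Big(z+\frac{\mu+v_1}{\phi_1},\dots,z+\frac{\mu+v_n}{\phi_n}\Big). \tag{3.4}$$

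*Proof.* Let $\Lambda(\mathbf v)$ be the function maximized on the right, and let $\Lambda^*$ be its version for $\boldsymbol\phi^*$. The left side is $\Lambda^*(\kappa\mathbf e_1)$, where $\mathbf e_1=(1,0,\dots,0)$.

Suppose that (3.4) fails, and choose $r$ strictly between its two sides. By continuity, there is $\delta>0$ such that
$$\Lambda<r\ \text{ on }[-3\delta,\kappa+3\delta]^n,\qquad \Lambda^*(\mathbf v)>r\ \text{ when }\|\mathbf v-\kappa\mathbf e_1\|_\infty\le2\delta.$$
Take $c=e^z$, $\theta=e^{N\mu}$, and inner shapes $N\boldsymbol\phi$ and $N\boldsymbol\phi^*$. Then $S(c\mathbf X)$ and $S(c\mathbf X^*)$ are distributed as $\Lambda(\mathbf W/N)$ and $\Lambda^*(\mathbf W/N)$, where $\mathbf W$ consists of independent copies of $W$.

By (2.1), as $N\to\infty$,
$$P(S(c\mathbf X)>r)\le nP(W<-3\delta N)+nP\big(W>(\kappa+3\delta)N\big)=O\big(e^{-\alpha(\kappa+3\delta)N}\big).$$
On the other hand,
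$$P(S(c\mathbf X^*)>r)\ge P\big((\kappa+\delta)N<W\le(\kappa+2\delta)N\big)\,P(|W|\le2\delta N)^{n-1}\sim e^{-\alpha(\kappa+\delta)N}.$$
For large $N$ this contradicts $S(c\mathbf X)\ge_{st}S(c\mathbf X^*)$. ∎

The next theorem answers the question of the introduction. No symmetry, monotonicity or differentiability of $S$ is assumed.

**Theorem 3.2.** *Fix $n\ge2$ and $\alpha>0$. A continuous function $S:(0,\infty)^n\to\mathbb R$ is shape-monotone if and only if*
$$S(\mathbf x)=h(\log x_{1:n},\log x_{n:n})$$
*for an admissible function $h$.*

*Proof.* Sufficiency is Theorem 3.1. Let $S$ be shape-monotone, and let $L$ be as in Lemma 3.1.

*Step 1: only the extremes matter.* Let $\mathbf y\in\mathbb R^n$. In (3.4) take
$$\kappa=0,\qquad \mu=1,\qquad z<\min\mathbf y,\qquad \phi_j=\frac1{y_j-z}.$$
The right side is then $L(\mathbf y)$. Letting $\boldsymbol\phi^*$ run through the permutations of $\boldsymbol\phi$ shows that no permutation of $\mathbf y$ increases $L$. Hence $L$ is symmetric.

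Next let $y_i=\min\mathbf y$ and $y_i<y_k'<y_k$. Put
$$\phi_k^*=\frac1{y_k'-z},\qquad \phi_i^*=\phi_i+\phi_k-\phi_k^*,$$
and leave the other entries unchanged. Since $\phi_k<\phi_k^*<\phi_i$, the vector $\boldsymbol\phi^*$ is positive and $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$. As $z\uparrow y_i$, we have $\phi_i^*\to\infty$ and $z+1/\phi_i^*\to y_i$. In the limit, (3.4) says that replacing $y_k$ by $y_k'$ does not increase $L$.

The same argument with $\mu=-1$, $\phi_j=1/(z-y_j)$ and $z\downarrow\max\mathbf y$ applies to raising a coordinate. By continuity, we conclude:

> Replacing one coordinate of $\mathbf y$ by any number in $[\min\mathbf y,\max\mathbf y]$ does not increase $L$.

Keep one minimal and one maximal coordinate fixed. Any other coordinate can be moved between them and then moved back, so such a move leaves $L$ unchanged. By symmetry,
$$L(\mathbf y)=h(\min\mathbf y,\max\mathbf y),\qquad\text{where } h(a,b)=L(a,b,\dots,b).$$
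If $[a',b']\subseteq[a,b]$, start from $(a,b,\dots,b)$, lower the last $n-1$ coordinates to $b'$ one at a time, and then raise the first to $a'$. This proves (A1).

*Step 2: condition (A2).* Let $a_1<a_2<b_1<b_2$, with $p>q>0$ as in Definition 2. Put
$$z=a_2+\frac{q(a_2-a_1)}{p-q}.$$
Since $p-q=(a_2-a_1)+(b_2-b_1)$, we have $a_2<z<b_1$. Also $p(a_2-z)=q(a_1-z)$. Call this common value $\mu$, and put $\kappa=pq$. Then
$$\mu=p(a_2-z)=q(a_1-z),\qquad \mu+\kappa=p(b_1-z)=q(b_2-z). \tag{3.5}$$
Apply (3.4) with
$$\boldsymbol\phi=(p,q,M,\dots,M),\qquad \boldsymbol\phi^*=(wp+\bar wq,\ wq+\bar wp,\ M,\dots,M).$$
Choose $M$ so large that the last $n-2$ arguments on both sides always lie in $(a_2,b_1)$.

By (3.5), the first two arguments on the left are $b_w$ and $a_w$. Since $a_w\le a_2<b_1\le b_w$, the left side equals $h(a_w,b_w)$.

On the right, the first two arguments satisfy $y_1\in[a_2,b_1]$ and $y_2\in[a_1,b_2]$. If $y_2\le y_1$, all the arguments lie in $[a_1,b_1]$. If $y_1\le y_2$, they all lie in $[a_2,b_2]$. By (A1), the right side is at most $\max\{h(a_1,b_1),h(a_2,b_2)\}$. This proves (A2). ∎

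The theorem singles out one measure of relative spread and two system structures.

**Corollary 2.** *Fix $n\ge2$ and $\alpha>0$.*

1. *A continuous statistic with $S(c\mathbf x)=S(\mathbf x)$ for all $c>0$ is shape-monotone if and only if it is a nondecreasing function of $x_{n:n}/x_{1:n}$.*
2. *Let $S$ be the lifetime of a coherent system with $n$ components. Then $S$ is shape-monotone exactly for the parallel system, and $-S$ exactly for the series system.*

*Proof.* Sufficiency follows from Corollary 1. For necessity in (1), invariance gives $h(a,b)=h(0,b-a)$, which is nondecreasing in $b-a$ by (A1). In (2), Theorem 3.2 makes the system symmetric, so $S=x_{k:n}$ for some $k$. This is a function of the extremes only if $k\in\{1,n\}$, and (A1) determines the direction. ∎

Heterogeneity makes the first failure stochastically earlier and the last failure stochastically later. One might therefore expect it to lengthen the time between them. The next example shows that it need not.

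**Example 2 (the range).** The range is homogeneous and corresponds to $h(a,b)=e^b-e^a$, which satisfies (A1). Take
$$[a_1,b_1]=[-19,0],\qquad [a_2,b_2]=[-1,\tfrac14].$$
Then $h<1$ at both intervals, $p=77/4$ and $q=1$. For $w=p/(p+q)$, formula (2.2) gives
$$a_w=-10,\qquad b_w=\frac1{4(p^2+1)}>\frac1{1500}.$$
Thus $h(a_w,b_w)>1+\frac1{1500}-e^{-10}>1$, and (A2) fails. By Theorem 3.2, for every $n\ge2$ and $\alpha>0$ there are $\theta$ and $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$ with
$$X_{n:n}-X_{1:n}\ \not\ge_{st}\ X^*_{n:n}-X^*_{1:n}.$$
For these parameters, no coupling satisfies $[X^*_{1:n},X^*_{n:n}]\subseteq[X_{1:n},X_{n:n}]$ almost surely, although all the comparisons (1.2) hold.

Lemma 3.1 uses the freedom to choose $\theta$. For the intermediate order statistics, non-comparability occurs at every value of $\theta$.

**Proposition 2.** *Let $1<k<n$, $\theta,\alpha>0$ and $0<\varepsilon<1$. If*
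$$\boldsymbol\phi=(1-\varepsilon,\dots,1-\varepsilon,\ 1+(n-1)\varepsilon),\qquad\boldsymbol\phi^*=(1,\dots,1),$$
*then $X_{k:n}$ and $X^*_{k:n}$ are not comparable in the usual stochastic order.*

*Proof.* Both $k$ and $n-k+1$ are at most $n-1$. Using the first $n-1$ components in the numerators and a union bound in the denominators, we get
$$\frac{P(X_{k:n}>x)}{P(X^*_{k:n}>x)}\ge2^{-n}\Big(\frac{P(X_1>x)}{P(X_1^*>x)}\Big)^{n-k+1},\qquad \frac{P(X_{k:n}\le x)}{P(X^*_{k:n}\le x)}\ge2^{-n}\Big(\frac{P(X_1\le x)}{P(X_1^*\le x)}\Big)^{k}.$$
By (2.1), the first bound tends to infinity as $x\to\infty$, and the second as $x\to0$. ∎

Majorization is also the weakest hypothesis under which Corollary 1 can hold for all $\theta$.

**Proposition 3.** *Fix $\alpha>0$. If $X_{1:n}\le_{st}X^*_{1:n}$ for every $\theta>0$, then $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$.*

*Proof.* For real $v$, we have $-N^{-1}\log P(W>Nv)\to\alpha v^+$ as $N\to\infty$. Compare the two reliability functions at $x=e^{\pm N}$ with $\theta=e^{\pm N\lambda}$. In the limit,
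$$\sum_i\big(\pm(\phi_i-\lambda)\big)^+\ge\sum_i\big(\pm(\phi^*_i-\lambda)\big)^+\qquad\text{for all real }\lambda.$$
The plus sign with $\lambda=0$ and the minus sign with large $\lambda$ show that the vectors have equal sums. The inequalities with the plus sign then give majorization. ∎

### 3.2. Results based on multivariate chain majorization

We now let two parameters vary together. The chain majorization results of [2] concern the outer shapes and scales, and they require the two rows to be oppositely ordered before each transform. For the log-scales and inner shapes no such condition is needed. We first record the general statement, which allows dependent components.

**Theorem 3.3.** *Let $(W_1,\dots,W_n)$ have a Schur-concave density, let $h$ be admissible, and let $H$ be defined by (3.1). If the second row of $A$ is positive and $A\gg A^*$, then $H(A)\ge_{st}H(A^*)$.*

*Proof.* A $T$-transform keeps the second row positive, so Proposition 1 applies at every step. ∎

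In a scale family the theorem applies to the observations themselves, rather than to their logarithms. It then compares ordinary ranges.

**Corollary 3.** *Let $g$ be a log-concave density on $\mathbb R$. Let $Z_1,\dots,Z_n$ be independent with densities $\lambda_ig(\lambda_ix)$, and let $Z_1^*,\dots,Z_n^*$ be independent with densities $\lambda_i^*g(\lambda_i^*x)$, where $\lambda_i,\lambda_i^*>0$. If $\boldsymbol\lambda\succeq^m\boldsymbol\lambda^*$, then*
$$Z_{n:n}-Z_{1:n}\ \ge_{st}\ Z^*_{n:n}-Z^*_{1:n}.$$

*Proof.* In Theorem 3.3 take independent $W_i$ with density $g$, and put $\mu_i=0$, $\phi_i=\lambda_i$ and $h(a,b)=b-a$. ∎

This covers the gamma, Weibull and generalized exponential families with shape at least one, and the normal, logistic and Laplace families. For exponential samples, sharper comparisons are available in the works cited in Section 1.

For $EG_2$ components, allowing the scales to vary leaves the class of ordered statistics unchanged.

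**Theorem 3.4.** *Fix $n\ge2$ and $\alpha>0$, and let $S:(0,\infty)^n\to\mathbb R$ be continuous. The following are equivalent.*

1. *For samples of independent variables $X_i\sim EG_2(\theta_i,\phi_i,\alpha)$ and $X_i^*\sim EG_2(\theta_i^*,\phi_i^*,\alpha)$,*
$$\begin{bmatrix}\log\theta_1&\cdots&\log\theta_n\\ \phi_1&\cdots&\phi_n\end{bmatrix}\gg\begin{bmatrix}\log\theta^*_1&\cdots&\log\theta^*_n\\ \phi^*_1&\cdots&\phi^*_n\end{bmatrix}\ \Longrightarrow\ S(\mathbf X)\ge_{st}S(\mathbf X^*).$$
2. *$S(\mathbf x)=h(\log x_{1:n},\log x_{n:n})$ for an admissible function $h$.*

*Proof.* Lemma 2.1 and Theorem 3.3 show that (2) implies (1). Conversely, if $X\sim EG_2(\theta,\phi,\alpha)$, then $cX\sim EG_2(\theta c^{\phi},\phi,\alpha)$. As in the proof of Theorem 3.1, the parameter matrices of the two rescaled samples in Definition 3 are therefore related by $\gg$. So (1) makes $S$ shape-monotone, and Theorem 3.2 gives (2). ∎

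Repeated averaging gives a bound that requires no relation among the parameters.

**Corollary 4.** *Let $X_i\sim EG_2(\theta_i,\phi_i,\alpha)$ be independent, with arbitrary $\theta_i,\phi_i>0$. Let $X_1^*,\dots,X_n^*$ be independent $EG_2(1,\bar\phi,\alpha)$ variables, where $\bar\phi=n^{-1}\sum\phi_i$. Then*
$$\frac{X_{n:n}}{X_{1:n}}\ \ge_{st}\ \frac{X^*_{n:n}}{X^*_{1:n}}.$$

*Proof.* Let $Q$ be the product of the $T$-transforms with $w=\frac12$ on the pairs $(1,2),\dots,(n-1,n)$. It is doubly stochastic and irreducible, with a positive diagonal. Hence every entry of $Q^k$ tends to $1/n$.

Take $h(a,b)=b-a$, and let $A$ have rows $(\log\theta_i)$ and $(\phi_i)$. Theorem 3.3 gives $H(A)\ge_{st}H(AQ^k)$ for all $k$, and $H(AQ^k)$ converges almost surely to $(W_{n:n}-W_{1:n})/\bar\phi$. The usual stochastic order is preserved under this limit. ∎

## 4. Discussion and Conclusion

For independent $EG_2$ components with a common outer shape, we have found all continuous statistics that are ordered by heterogeneity of the inner shapes for every common scale and unit of time. They are the admissible functions of the logarithms of the two extremes. Among coherent systems, this heterogeneity always harms the series system and always helps the parallel system, and it has no uniform effect on any other. It increases the extremal quotient, but it need not increase the range.

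Admissibility is necessary already for $EG_2$ samples with a single value of $\alpha$, and it is sufficient for every Schur-concave joint density. In this sense the $EG_2$ family is a complete test case for such comparisons in location-scale models.

Three questions are not settled here. We have not treated unequal outer shapes. We do not know whether chain majorization in Theorem 3.4 can be replaced by majorization through an arbitrary doubly stochastic matrix. Nor do we know whether, for general $n$, the mean $\bar\phi$ in Corollary 4 can be lowered to $(\prod_i\phi_i/\bar\phi)^{1/(n-1)}$, the form of the exact threshold for exponential ranges [14].
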